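\documentclass[11pt, letterpaper]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,fullpage,times}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\avg}{avg}

\title{Double Hashing at Polynomial Load: \\ A Transfer Theorem for Adaptive Algorithms with Small Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double hashing replaces the $d$ random cells chosen by a key with an
arithmetic progression modulo the table size $n$. Mitzenmacher asked for a
general reason why this so rarely affects a data structure, and for settings
where it does. We answer both questions for adaptive algorithms that process
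each key once, make a constant number $d\ge3$ of choices, see the contents but
not the addresses of the chosen cells, and store one of polylogarithmically many
values per cell. Suppose such an algorithm changes at most $w$ cells per key,
and let $k=\min\{w+1,d\}$. For prime $n$, we prove that its entire execution on
$n^{1+1/\max\{k,12\}}/\mathrm{polylog}\,n$ keys has the same distribution under
double hashing as under fully random choices, up to vanishing total variation
distance. The proof uses only pairwise uniformity of the choices. Conversely, an
algorithm with two-bit cells can tell the two apart once the number of keys is
much larger than $n^{1+1/k}$. For $k\ge12$ the threshold is therefore
$n^{1+1/k}$, up to a polylogarithmic factor. For smaller $k$ a gap remains.
\end{abstract}

\section{Introduction}

\subsection{Double Hashing Problems}

Many data structures send each key to $d$ cells of a table of size $n$. Analyses
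usually assume that these cells are fully random. Implementations often draw two
numbers $x$ and $\delta$ and use the cells $x,x+\delta,\ldots,x+(d-1)\delta$
modulo $n$. This shortcut, called double hashing, is known to preserve the search
time of open addressing \cite{GS,LM}, the false positive rate of Bloom filters
\cite{KM}, the load distribution of balanced allocations \cite{M14,M16}, and the
load threshold of cuckoo hashing \cite{Leconte,MPW}.

Each of these results concerns one structure and has its own proof. When
introducing random arithmetic progression hypergraphs, Mitzenmacher \cite{M17}
closed with two questions about this state of affairs. Is there a single property
of these hypergraphs that lets one transfer results from full randomness to
double hashing? And in which settings does the progression structure have a real
algorithmic effect?

The results above also concern constant load, meaning $O(n)$ keys. The argument
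of \cite{M14}, which follows \cite{BLP}, shows the limitation. It traces the
content of a cell back through all the keys that could have influenced it, and
shows that the histories of different cells are disjoint. Histories grow
exponentially with the load, so they fill the table when the load reaches
$\Theta(\log n)$. The behavior with a superlinear number of keys is raised as a
question in \cite{M14}.

We prove a transfer theorem for a whole class of algorithms that holds up to a
load polynomial in $n$. When the algorithm may change many cells per key, we find
the exact exponent at which the transfer fails.

\subsection{Model and Motivation}

Fix $d\ge3$. Let $U$ be the uniform distribution on ordered $d$-tuples of distinct
cells. This is what we mean by full randomness.

\begin{definition}
A distribution $\mu$ on ordered $d$-tuples of distinct cells is \emph{pairwise
uniform} if any two of its coordinates form a uniformly random ordered pair of
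distinct cells.
\end{definition}

For prime $n\ge d$, double hashing with $x$ uniform and $\delta$ uniform and
nonzero is pairwise uniform. In this case $m$ keys form the hypergraph
$H_d^{AP}(n,m)$ of \cite{M17}, with constant progressions excluded. It is remarked
in \cite{M14} that the arguments there use only pairwise uniformity.

\begin{definition}
In a \emph{$(d,w,q)$-algorithm}, each of the $n$ cells holds a symbol from an
alphabet $\Sigma$ of size $q\ge2$, and all cells start with the same symbol. Each
key draws a new independent tuple of cells from a distribution $\mu$. The
algorithm is shown the \emph{pattern} in $\Sigma^d$ that these cells hold, and
changes at most $w$ of them. It is never shown their addresses. It has unlimited
private memory, time and randomness. Its \emph{transcript} consists of its private
randomness and all the patterns it has seen.
\end{definition}

The transcript determines every decision and output of the algorithm, and the
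number of cells holding each symbol at every moment. The rule for rewriting cells
may depend on the entire past. The model includes Bloom filters and counter arrays
on streams of distinct keys, and load balancing rules that compare $d$ bins. It
excludes structures that return to an old key, such as cuckoo hashing.

\subsection{Result Summary and Some Conjectures}

Throughout, $1\le w\le d$ and
\[
k=\min\{w+1,d\},\qquad k^*=\max\{k,12\},\qquad T=\lceil m/n\rceil ,
\]
where $m$ is the number of keys.

\begin{theorem}\label{thm:transfer}
There is a constant $C=C(d)$ such that, for every pairwise uniform $\mu$ and every
$(d,w,q)$-algorithm, the transcripts on $m$ keys under $\mu$ and under $U$ are at
total variation distance at most
\[
(q\log n)^{C}\left(\frac{T^{k^*}}{n}\right)^{1/(2k^*)} .
\]
\end{theorem}

If $q$ is polylogarithmic in $n$, this tends to zero for
$m\le n^{1+1/k^*}/(\log n)^{C'}$ with a suitable constant $C'$. In that range,
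every limit law and every high probability statement about the transcript carries
over from full randomness to double hashing. The same holds for $q\le n^c$ and
$m\le n^{1+c}$, for a small $c=c(d)>0$.

\begin{theorem}\label{thm:distinguish}
Let $n\to\infty$ through primes and suppose $m/n^{1+1/k}\to\infty$. There is a
$(d,w,4)$-algorithm whose transcripts on $m$ keys under double hashing and under
$U$ are at total variation distance $1-o(1)$.
\end{theorem}

For $k\ge12$ the two theorems match up to a polylogarithmic factor. The threshold
then depends on how many cells a key may \emph{change}: reading more than $w+1$
cells does not lower it. For $k<12$ we only place the exponent between $13/12$ and
$1+1/k$. We conjecture that $1+1/k$ is correct for every $k\ge2$.

We also show that pairwise uniformity cannot be dropped. If $n$ is a power of two
and $\delta$ is a random odd number, then $O(n\log n)$ keys already expose double
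hashing (Proposition~\ref{prop:two}).

\section{Transfer Argument for Pairwise Uniform Choices}

\subsection{Problem Statement}

We fix the private randomness of the algorithm and number the keys from $0$. Let
$f_s(y)$ be the symbol in cell $y$ just before key $s$. The past determines a rule
$\Phi_s:\Sigma^d\to\Sigma^d$ giving the pattern that key $s$ writes in terms of the
pattern that it reads. Let $p_s(\omega)$ and $u_s(\omega)$ be the probabilities
that a tuple drawn from $\mu$ and from $U$, respectively, has pattern $\omega$ in
$f_s$. The distribution $u_s$ is determined by the transcript so far, while $p_s$
depends on where the symbols lie.

We write $X\lesssim Y$ if $X\le(q\log n)^{O(1)}Y$, where the exponent depends only
on $d$. We may assume $n$ is large. Set
\[
\Lambda=(q\log n)^{C_1},\qquad A=\Lambda T,\qquad \varphi=A^4/n .
\]
The constant $C_1=C_1(d)$ is chosen last, and no factor hidden by $\lesssim$
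depends on it. Our main estimate is the following.

\begin{proposition}\label{prop:main}
Suppose $A^5\le n$ and the keys are drawn from $\mu$. With probability at least
$1-1/n$, for all $t<m$ and all $\omega\in\Sigma^d$,
\[
|p_t(\omega)-u_t(\omega)|\lesssim
\frac{(Tu_t(\omega))^{1/k}+A^3\sqrt{u_t(\omega)+\varphi}}{n}.
\]
\end{proposition}

The first term comes from earlier keys that left marks on several cells of one
tuple, and it determines the threshold. The second collects all other effects. We
pass from single keys to transcripts by a standard Hellinger distance argument,
similar to the chi-squared method of \cite{DHT}. A proof is in the appendix.

\begin{lemma}\label{lem:hell}
If under $\mu$ we have
$\sum_{t<m}\sum_\omega(\sqrt{p_t(\omega)}-\sqrt{u_t(\omega)})^2\le\alpha$ with
probability at least $1-\eta$, then the transcripts under $\mu$ and $U$ are at
total variation distance at most $\eta+2\sqrt\alpha$.
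\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
We may assume $A^{12}\le n$ and $T^{k^*}\le n$, since otherwise the bound exceeds
$1$ for large $C$. We have $(\sqrt p-\sqrt u)^2\le\min\{\Delta,\Delta^2/u\}$ with
$\Delta=|p-u|$. By Proposition~\ref{prop:main}, it suffices to evaluate this
minimum at
\[
\Delta_1=(Tu)^{1/k}/n,\qquad \Delta_2=A^3\sqrt u/n,\qquad \Delta_3=A^5/n^{3/2}.
\]
For $\Delta_1$, a weighted geometric mean gives
\[
\min\{\Delta_1,\Delta_1^2/u\}\le\Delta_1^{k/(k-1)}u^{-1/(k-1)}=(T/n^k)^{1/(k-1)}.
\]
The other two minima are at most $A^6/n^2$ and $A^5/n^{3/2}$. Summing over patterns
and at most $nT$ keys, Lemma~\ref{lem:hell} applies with $\eta=1/n$ and
\[
\alpha\lesssim (T^k/n)^{1/(k-1)}+(A^{12}/n)^{1/2}
\le 2\Lambda^6\,(T^{k^*}/n)^{1/k^*}. \qedhere
\]
\end{proof}

The rest of this section proves Proposition~\ref{prop:main}. We assume $A^5\le n$,
so $T\varphi\le1$, and the keys are drawn from $\mu$.

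\subsection{Setting Up the Martingale Argument}

We track a hierarchy of rooted counts, as is common in the differential equation
method \cite{Wormald,BFL}. The usual error bounds in that method grow exponentially
in $T$, and we need polynomial growth. Two facts provide it. The main part of the
evolution is by stochastic matrices, which do not amplify errors. Also, because of
pairwise uniformity, the drift of a count with at most one root is a product of
two small quantities.

\paragraph{Discrepancies.}
Let $\nu=\mu-U$. For $S\subseteq[d]$ and functions $g^j:\Sigma\to\mathbb R$,
$j\notin S$, define a function of $x\in[n]^S$ by
\[
X_s^S[g](x)=n^{|S|}\sum_{e:\,e_S=x}\nu(e)\prod_{j\notin S}g^j(f_s(e_j)).
\]
We write $X_s^S(\omega)$ when each $g^j$ is the indicator of a symbol $\omega_j$.
Thus $X_s^\emptyset(\omega)=p_s(\omega)-u_s(\omega)$. For $|S|\le2$, pairwise
uniformity gives $X_0^S=0$, and $|X_s^S(\omega)|=O(1)$ pointwise.

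Norms of functions of cells refer to the uniform probability measure. A function
$H$ of two cells acts on $L^2$ by $(H\psi)(x)=\avg_yH(x,y)\psi(y)$, and
$\|H\|_\op$ is the norm of this operator. We write $\one_a$ for the indicator of the
cells holding $a$ at the time in question, and $\rho_s(a)$ for their density.

\paragraph{Rates.}
Let $a\ne b$, and let $y$ be a cell with $f_s(y)=a$. Let $K_s(a,b)/n$ be the
probability that key $s$ would change $y$ to $b$ if its tuple were drawn from $U$.
This does not depend on $y$. We set $K_s(a,b)=0$ if no cell holds $a$. Under $\mu$
the probability is $(K_s(a,b)+r_s(y,b))/n$, and
\begin{equation}\label{eq:rates}
\rho_s(a)K_s(a,b)=\sum_{(i,\omega)}u_s(\omega),\qquad
r_s(y,b)=\sum_{(i,\omega)}X_s^i(\omega)(y),
\end{equation}
where both sums run over the pairs with $\omega_i=a$ and $\Phi_s(\omega)_i=b$.

Put $K_s(a,a)=-\sum_{b\ne a}K_s(a,b)\ge-d$, so that $P_s=I+K_s/n$ is a stochastic
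matrix. Define reference densities by $\lambda_0=\rho_0$ and
$\lambda_{s+1}=\lambda_sP_s$, and write
\[
\lambda_s(\omega)=\prod_{j=1}^d\lambda_s(\omega_j),\qquad
F_s(a,b)=\lambda_s(a)K_s(a,b)+\varphi\quad(a\ne b).
\]

Call time $s$ \emph{good} if for all $a$, $\omega$ and $i\ne j$,
\begin{align}
|\rho_s(a)-\lambda_s(a)|&\le(\lambda_s(a)+\varphi)/2,\tag{G1}\\
\|\one_{\omega_i}X_s^i(\omega)\|_2&\le A\sqrt{(\lambda_s(\omega)+\varphi)/n},\tag{G2}\\
\|X_s^i(\omega)\|_\infty&\le A^{3/2}/\sqrt n,\tag{G3}\\
\|X_s^{ij}(\omega)\|_\op&\le A^{3/2}/\sqrt n.\tag{G4}
\end{align}
Time $0$ is good. We record what holds at any good time $s$. We have
$u_s(\omega)=\prod_j\rho_s(\omega_j)+O(1/n)$ and
$|X_s^\emptyset(\omega)|\le\|\one_{\omega_1}X_s^1(\omega)\|_2$. Since
$A^2/n\le\varphi$, (G1) and (G2) give
\begin{equation}\label{eq:pu}
p_s(\omega)+u_s(\omega)\lesssim\lambda_s(\omega)+\varphi\lesssim u_s(\omega)+\varphi .
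\end{equation}
Summing (G2) over patterns gives, for any $g^j$ with values in $[0,1]$,
\begin{equation}\label{eq:Xg}
\|\one_aX_s^i[g]\|_2^2\lesssim\frac{A^2}{n}
\Big(\lambda_s(a)\prod_{j\ne i}\langle\lambda_s,g^j\rangle+\varphi\Big).
\end{equation}
Summing over $a$ gives the same bound without the factors $\one_a$ and
$\lambda_s(a)$. By \eqref{eq:rates}, \eqref{eq:pu} and (G1),
\begin{equation}\label{eq:r}
\|\one_a\,r_s(\cdot,b)\|_2^2\lesssim A^2F_s(a,b)/n .
\end{equation}
Finally, $|r|\le(K+\varphi)+r^2/(K+\varphi)$. So by \eqref{eq:r} there is a
function $\varepsilon_s\ge0$ on the cells such that, whenever $f_s(y)=a\ne b$,
\begin{equation}\label{eq:eps}
K_s(a,b)+r_s(y,b)\le2K_s(a,b)+\varepsilon_s(y),\qquad\text{and}\qquad
\avg_y\varepsilon_s(y)\lesssim\varphi .
\end{equation}
In particular, the expected number of cells that key $s$ changes from $a$ to $b$
is $\lesssim F_s(a,b)$.

\paragraph{Looking back from a target.}
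Fix a time $t$ and a pattern $\omega$, and put
\[
\ell_j=\lambda_t(\omega_j),\qquad \ell=\prod_j\ell_j,\qquad
\ell_{-j}=\prod_{l\ne j}\ell_l .
\]
Let $g_t^j$ be the indicator of $\omega_j$, and let $g_s^j=P_sg_{s+1}^j$ for $s<t$.
Then
\begin{equation}\label{eq:g}
0\le g_s^j\le1,\qquad g_s^j\ge(1-d/n)g_{s+1}^j,\qquad
\langle\lambda_s,g_s^j\rangle=\ell_j,\qquad
\langle\lambda_s,g_{s+1}^j\rangle\le2\ell_j .
\end{equation}
Inside a sum over $s<t$, we write $g^j$ for $g_{s+1}^j$ and set
\[
\sigma_s^j(a,b)=\big(\sqrt{g^j(b)}-\sqrt{g^j(a)}\big)^2,\qquad
\psi_s^j(y)=\sum_{b\ne f_s(y)}r_s(y,b)\big(g^j(b)-g^j(f_s(y))\big).
\]
We will use $g^j(b)\le2g^j(a)+2\sigma_s^j(a,b)$ and
$(g^j(b)-g^j(a))^2\le4\sigma_s^j(a,b)$.

\begin{lemma}\label{lem:budget}
If all times before $t$ are good, then for each $j$,
\begin{align}
\frac1n\sum_{s<t}\sum_{a\ne b}F_s(a,b)\,\sigma_s^j(a,b)&\lesssim\ell_j+T\varphi,\label{eq:b1}\\
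\frac1n\sum_{s<t}\sum_{a\ne b}F_s(a,b)\big(g^j(a)+g^j(b)\big)&\lesssim T(\ell_j+\varphi),\label{eq:b2}\\
\frac1n\sum_{s<t}\|\psi_s^j\|_2&\lesssim A\sqrt{T(\ell_j+T\varphi)/n}\lesssim A\sqrt{T/n}.\label{eq:b3}
\end{align}
\end{lemma}

\begin{proof}
Regard the matrices $P_s$ as fixed, and let $Z_s$ be the Markov chain they define,
started from the initial symbol. Then $Z_s$ has law $\lambda_s$, and
$M_s=g_s^j(Z_s)$ is a martingale with $M_0=\ell_j$ and $M_t\in\{0,1\}$. Since
$(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$, telescoping $\E[M_s\log M_s]$ gives
\[
\sum_{s<t}\E\big(\sqrt{M_{s+1}}-\sqrt{M_s}\big)^2\le\ell_j\log(1/\ell_j)\lesssim\ell_j+1/n .
\]
Given $Z_s=a$, the expected squared increment is at least the variance of
$\sqrt{M_{s+1}}$. That variance is at least
$P_s(a,a)\sum_{b\ne a}P_s(a,b)\sigma_s^j(a,b)$, and $P_s(a,a)\ge1/2$. This proves
\eqref{eq:b1}, because the term $\varphi$ in $F_s$ contributes $\lesssim T\varphi$.

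For \eqref{eq:b2}, use $g^j(b)\le2g^j(a)+2\sigma_s^j(a,b)$, \eqref{eq:g} and
\eqref{eq:b1}. For \eqref{eq:b3}, note that \eqref{eq:r} gives
$\|\psi_s^j\|_2\lesssim An^{-1/2}\sum_{a\ne b}(F_s(a,b)\sigma_s^j(a,b))^{1/2}$, and
apply Cauchy--Schwarz and \eqref{eq:b1}.
\end{proof}

The point of \eqref{eq:b1} is that $\ell_j$ appears without a factor $T$. This is
what will give the exact exponent.

\paragraph{The decomposition.}
Let $|S|\le2$, and let $\E_s$ denote expectation given the keys before $s$. For
$\omega'\in\Sigma^{[d]\setminus S}$ put
\[
\xi_s(\omega')=X_{s+1}^S(\omega')-\E_sX_{s+1}^S(\omega'),\qquad
\gamma_s(\omega')=\prod_{j\notin S}g_{s+1}^j(\omega'_j).
\]
We telescope $X_s^S[g_s]$ from $s=0$ to $s=t$. At step $s$, write each factor
$g^j(f_{s+1}(e_j))$ as $g^j(f_s(e_j))$ plus its change, and expand the product.
When taking $\E_s$ we treat $g=g_{s+1}$ as constant, which is legitimate because
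every expression is a linear combination of quantities indexed by patterns. The
terms containing exactly one change have conditional mean
\[
n^{|S|-1}\sum_{j\notin S}\ \sum_{e:\,e_S=x}\nu(e)
\Big((K_sg^j)(f_s(e_j))+\psi_s^j(e_j)\Big)\prod_{l\notin S\cup\{j\}}g^l(f_s(e_l)).
\]
The part involving $K_s$ cancels the first order part of
$X_s^S[g_{s+1}]-X_s^S[g_s]$. We obtain
\begin{equation}\label{eq:dec}
X_t^S(\omega)=N+D+B+R,
\end{equation}
where
\[
N=\sum_{s<t}\sum_{\omega'}\gamma_s(\omega')\xi_s(\omega'),\qquad
D(x)=\frac1n\sum_{s<t}\sum_{j\notin S}\avg_y\psi_s^j(y)\,X_s^{S\cup\{j\}}[g](x,y).
\]
The term $B$ is the sum over $s$ of the conditional means of the terms containing
at least two changes. The term $R$ comes from the higher order parts of
$X_s^S[g_{s+1}]-X_s^S[g_s]$, so pointwise
$|R|\lesssim(T/n)\max_{s<t,\,\omega'}|X_s^S(\omega')|$. A key touches two specified
cells with probability $O(n^{-2})$, and therefore
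\begin{equation}\label{eq:BR}
|B|+|R|\lesssim T/n\quad\text{pointwise}.
\end{equation}

Because the algorithm is adaptive, the weights $\gamma_s$ depend on the future, and
$N$ is not a martingale. However, $\gamma_s\ge(1-d^2/n)\gamma_{s+1}$ by
\eqref{eq:g}. The next lemma, proved in the appendix, handles all such weights at
once.

\begin{lemma}\label{lem:weights}
Let $\xi_0,\ldots,\xi_{m-1}$ be real martingale differences with $|\xi_s|\le\beta$
and conditional variances $v_s$. With probability at least $1-n^{-10d}$, for all
$t\le m$ and all sequences $\gamma_s\in[0,1]$ with
$\gamma_s\ge(1-d^2/n)\gamma_{s+1}$,
\[
\Big|\sum_{s<t}\gamma_s\xi_s\Big|\lesssim
\Big(T\sum_{s<t}\gamma_sv_s\Big)^{1/2}+T\beta\lesssim T\beta\sqrt n .
\]
If the $\xi_s$ are $n\times n$ matrices of operator norm at most $\beta$, then the
final bound $T\beta\sqrt n$ holds for the operator norm of the sum.
\end{lemma}

We apply the lemma to the martingale differences of each density $\rho_s(a)$, each
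value $X_s^i(\omega')(x)$, each operator $X_s^{ij}(\omega')$, and each
$X_s^\emptyset(\omega')$. In the last case we set $\xi_s=0$ at times that are not
good. All these applications succeed together with probability at least $1-1/n$.
From now on we assume that they do.

\subsection{Keeping the Table Quasi-Random}

\begin{lemma}\label{lem:good}
If $C_1$ is large enough, then every time $t\le m$ is good.
\end{lemma}

\begin{proof}
Suppose all earlier times are good. For each of (G1)--(G4), we show that the left
side at time $t$ is $\lesssim\Lambda^{-1/2}$ times the right side. This suffices
when $C_1$ is large.

\smallskip\noindent\emph{Proof of (G1).}
Take $a=\omega_j$. Telescoping $\langle\rho_s,g_s^j\rangle$ writes
$\rho_t(a)-\ell_j$ as a weighted sum of martingale differences plus
$\frac1n\sum_{s<t}\avg_y\psi_s^j(y)$. The differences are $O(1/n)$. By
\eqref{eq:eps}, their variances at step $s$, weighted by $g^j$, sum to
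$\lesssim n^{-2}\sum_{b\ne c}F_s(b,c)(g^j(b)+g^j(c))$. So
Lemma~\ref{lem:weights}, \eqref{eq:b2} and \eqref{eq:b3} give
\[
|\rho_t(a)-\ell_j|\lesssim AT\sqrt{(\ell_j+\varphi)/n}\le\Lambda^{-1}(\ell_j+\varphi).
\]

\smallskip\noindent\emph{Proof of (G3).}
Take $S=\{i\}$. The tuples with $e_i=x$ that contain a specified other cell have
$(\mu+U)$-mass $O(n^{-2})$. Hence one key changes $X^i(\omega')(x)$ by $O(1/n)$,
and $|N|\lesssim T/\sqrt n$. Since $X_s^{ij}[g]$ is bounded, \eqref{eq:b3} gives
$|D|\lesssim A\sqrt{T/n}$. With \eqref{eq:BR}, the total is
$\lesssim\Lambda^{-1/2}A^{3/2}/\sqrt n$.

\smallskip\noindent\emph{Proof of (G4).}
Take $S=\{i,j\}$. By the same mass bound, the absolute change in $X^{ij}(\omega')$
caused by one key has average $O(1/n)$ along every row and every column. By the
Schur test the change has operator norm $O(1/n)$, so
$\|N\|_\op\lesssim T/\sqrt n$.

The term of $D$ for step $s$ and coordinate $l$ is pointwise at most $O(1/n)$ times
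the sum of the conditional expectations of $|\psi_s^l(e_l)|$ given $e_S$, under
$\mu$ and under $U$. By Jensen's inequality its $L^2$ norm, and hence its operator
norm, is $O(\|\psi_s^l\|_2/n)$. Thus $\|D\|_\op\lesssim A\sqrt{T/n}$, and we finish
as for (G3).

\smallskip\noindent\emph{Proof of (G2).}
Take $S=\{i\}$. By (G4) at earlier times and \eqref{eq:b3},
\[
\|D\|_2\lesssim\frac{A^{3/2}}{\sqrt n}\cdot A\sqrt{T/n}=\Lambda^{-1/2}A\sqrt{\varphi/n}.
\]
By \eqref{eq:BR}, $B$ and $R$ obey the same bound.

It remains to bound $N$. Let $V_s(x)=\sum_{\omega'}\gamma_s(\omega')v_s(\omega')(x)$,
where $v_s(\omega')(x)$ is the conditional variance of $\xi_s(\omega')(x)$. This
variance is at most $O(1/n)$ times the expected absolute change in
$X^i(\omega')(x)$. A fixed tuple has two of its cells changed with probability
$O(n^{-2})$, and \eqref{eq:eps} bounds the probability of each single change.
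Therefore
\[
n^2V_s(x)\lesssim\varphi+\sum_{j\ne i}\sum_{a\ne b}
K_s(a,b)\big(g^j(a)+g^j(b)\big)\,\Pi_s^{j,a}(x),
\]
where
\[
\Pi_s^{j,a}(x)=n\sum_{e:\,e_i=x}(\mu+U)(e)\,\one_a(e_j)\prod_{l\ne i,j}g^l(f_s(e_l)).
\]
Put $z=\lambda_s(a)\prod_{l\ne i,j}\ell_l+\varphi$, and write $\mu+U=2U+\nu$. The
$U$ part of $\Pi_s^{j,a}$ is $\lesssim z$ pointwise, by (G1) and \eqref{eq:g}. The
$\nu$ part has $L^2$ norm $\lesssim A\sqrt{z/n}$, by \eqref{eq:Xg}.

Let $W$ be the set of cells holding $\omega_i$ at time $t$. We have already proved
(G1) at time $t$, so $W$ has density $\lesssim\ell_i+\varphi$. By Cauchy--Schwarz,
\[
\avg_x\one_W(x)\Pi_s^{j,a}(x)\lesssim(\ell_i+\varphi)z+A\sqrt{(\ell_i+\varphi)z/n}
\lesssim\lambda_s(a)\ell_{-j}+\varphi .
\]
Now \eqref{eq:b2} gives
$\avg_x\one_W(x)\sum_{s<t}V_s(x)\lesssim T(\ell+\varphi)/n$. By
Lemma~\ref{lem:weights},
\[
\|\one_WN\|_2\lesssim T\sqrt{(\ell+\varphi)/n}=\Lambda^{-1}A\sqrt{(\ell+\varphi)/n}.\qedhere
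\]
\end{proof}

\subsection{Bounding the Bias of One Key}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
All times are good by Lemma~\ref{lem:good}. We use \eqref{eq:dec} with
$S=\emptyset$, and write $u=u_t(\omega)$. By \eqref{eq:pu}, it is enough to bound
each of $R$, $D$ and $N$ by $A^3\sqrt{\ell+\varphi}/n$, and to treat $B$
separately.

\smallskip\noindent\emph{The terms $R$ and $D$.}
By (G2), $|X_s^\emptyset(\omega')|\lesssim A/\sqrt n$, so
$|R|\lesssim ATn^{-3/2}\le A^3\sqrt\varphi/n$. By Cauchy--Schwarz, \eqref{eq:Xg} and
\eqref{eq:b3},
\[
|D|\lesssim\sum_jA\sqrt{\frac{T(\ell_j+T\varphi)}{n}}\cdot
A\sqrt{\frac{\ell_{-j}+\varphi}{n}}\lesssim\frac{A^2T\sqrt{\ell+\varphi}}{n}.
\]

\smallskip\noindent\emph{The term $N$.}
Key $s$ changes $X^\emptyset(\omega')$ by $O(n^{-2})$ plus a sum of $O(1)$ terms
$\pm X_s^j(\omega')(y)/n$, one for each coordinate $j$ and each cell $y$ that
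changes to or from $\omega'_j$. By (G3), the differences are
$\lesssim A^{3/2}n^{-3/2}$. To bound their variances we use \eqref{eq:eps}, applying
(G2) to the part with $K_s$ and (G3) to the part with $\varepsilon_s$. This gives
\[
\sum_{\omega'}\gamma_s(\omega')v_s(\omega')\lesssim\frac{A^3}{n^3}
\Big(\varphi+\sum_j\ell_{-j}\sum_{a\ne b}F_s(a,b)\big(g^j(a)+g^j(b)\big)\Big).
\]
By \eqref{eq:b2}, the sum of this over $s$ is $\lesssim A^3T(\ell+\varphi)/n^2$.
Lemma~\ref{lem:weights} gives $|N|\lesssim A^{3/2}T\sqrt{\ell+\varphi}/n$.

\smallskip\noindent\emph{The term $B$.}
Let $\hat e$ be the tuple of key $s$. A tuple $e$ contributes to $B$ at this step
only if it shares at least two cells with $\hat e$. The change in its $j$th factor
is at most $3g^j(f_s(e_j))+2\sigma_s^j(f_s(e_j),f_{s+1}(e_j))$ in absolute value.
Expanding the product, $|B|\lesssim\sum_{J\subseteq[d]}B_J$, where
\[
B_J=\sum_{s<t}\sum_e(\mu+U)(e)\,\E_s\Big[\one\{|e\cap\hat e|\ge2\}
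\prod_{j\in J}\sigma_s^j(f_s(e_j),f_{s+1}(e_j))\prod_{j\notin J}g^j(f_s(e_j))\Big].
\]
A factor $\sigma_s^j$ vanishes unless the cell $e_j$ changes. So $B_J=0$ when
$|J|>w$. For the other sets $J$ we give two bounds.

First, replace every $\sigma_s^j$ by $1$. For each $e$, the probability that
$|e\cap\hat e|\ge2$ is $O(n^{-2})$. By \eqref{eq:pu} and \eqref{eq:g},
\[
B_J\lesssim\frac Tn\Big(\prod_{j\notin J}\ell_j+\varphi\Big).
\]
Second, keep $\sigma_s^j$ for one $j\in J$ and replace all other factors of the two
products by $1$. Given $\hat e$ and a cell $y$ of $\hat e$, the tuples with $e_j=y$
that contain another cell of $\hat e$ have $(\mu+U)$-mass $O(n^{-2})$. By
\eqref{eq:eps} and \eqref{eq:b1},
\[
B_J\lesssim\frac1{n^2}\sum_{s<t}\sum_{a\ne b}F_s(a,b)\sigma_s^j(a,b)
\lesssim\frac{\ell_j+T\varphi}{n}.
\]
Together these give $nB_J\lesssim\kappa_J+T\varphi$, where
\[
\kappa_J=\min\Big\{T\prod_{j\notin J}\ell_j,\ \min_{j\in J}\ell_j\Big\}.
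\]
Here $T\varphi\le A^3\sqrt\varphi$. If some $\ell_j<2\varphi$, then
$\kappa_J\le2T\varphi$ for every $J$, and we are done.

Otherwise (G1) gives $\rho_t(\omega_j)\ge\ell_j/4\ge\varphi/2$ for all $j$. Each
symbol of $\omega$ then occupies at least $A^4/2\ge2d$ cells, so $\ell\lesssim u$.
There are three cases.
\begin{itemize}
\item If $J=\emptyset$, then $\kappa_J=T\ell\lesssim A^3\sqrt u$.
\item If $0<|J|<d$, then $\kappa_J\le1$ and $|J|+1\le k$. Hence
$\kappa_J^k\le\kappa_J^{|J|+1}\le T\ell\lesssim Tu$.
\item If $J=[d]$, then $k=d$ and $\kappa_J^k\le\ell\lesssim u$.
\end{itemize}
In every case $\kappa_J\lesssim(Tu)^{1/k}+A^3\sqrt u$, which completes the proof.
\end{proof}

\subsection{Remarks on the Result}

Cells need only be small in the fully random execution, because an algorithm can
stop on overflow and this event is visible in its transcript. For example, suppose
each ball goes to the least loaded of $d$ bins. Under $U$, with high probability
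all loads stay within $O(\log n)$ of the average for polynomially many steps; this
follows from \cite{PTW}, as the process is majorized by the two-choice process. It
is therefore enough to store loads modulo $\lceil\log^2n\rceil$. For up to
$n^{13/12}/\mathrm{polylog}\,n$ balls, Theorem~\ref{thm:transfer} shows that the
whole evolution of the load histogram has the same distribution under double
hashing, up to $o(1)$.

Proposition~\ref{prop:main} remains valid somewhat beyond the range of
Theorem~\ref{thm:transfer}. For polylogarithmic $q$ and up to
$n^{6/5}/\mathrm{polylog}\,n$ keys, the distribution of each single pattern is
within $T^3\,\mathrm{polylog}(n)/n$ of the fully random one. Thus for large $k$ an
algorithm can detect double hashing while the bias of every individual key is
still tiny.

The number $12$ comes only from the term $A^3\sqrt\varphi/n$. Our estimates of $N$
and $D$ lose powers of $T$, partly through Lemma~\ref{lem:weights}. The estimate of
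$B$ already gives the conjectured exponent for every $k\ge2$.

\section{Distinguishing Argument for Double Hashing}

\subsection{Storing Progressions in the Table}

Double hashing has only $n(n-1)$ tuples, so it repeats tuples much sooner than $U$
does. An algorithm with small cells cannot recognize most repetitions. It can,
however, select a few keys and record them in a very sparse Bloom filter. This
realizes the case $|J|=k-1$ of the proof above.

\begin{proof}[Proof of Theorem~\ref{thm:distinguish}]
By ignoring some keys, we may assume $m=L^2n^{1+1/k}$ with $L\to\infty$ and
$L\le\log n$. Put $h=L/T^2$. Let $j=1$ if $k\ge3$, and $j=2$ if $k=2$. Then
$3\le j+k-1\le d$. Each cell has two bits, a \emph{mark} and a \emph{flag}, both
initially off. The algorithm has three phases of $\lfloor m/3\rfloor$ keys.
\begin{enumerate}
\item Mark the first cell of each key, until exactly $\lceil h^{1/j}n\rceil$ cells
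are marked. Call a later key \emph{selected} if its first $j$ cells are marked.
\item For each selected key, flag its cells in positions $j+1,\ldots,j+k-1$. This
changes at most $k-1\le w$ cells.
\item Accept if some selected key finds all of these $k-1$ positions flagged.
\end{enumerate}
The number $h^{1/j}n$ tends to infinity and is $o(n)$, so the first phase finishes
with high probability. Under either distribution, a key is then selected with
probability $\Theta(h)$. Since $hm\to\infty$, the second phase has $\Theta(hm)$
selected keys with high probability. The flags then have density $O(hT)$.

Under $U$, the probability of accepting in the third phase is therefore at most
\[
m\cdot O\big(h(hT)^{k-1}\big)=O\big(n(L/T)^k\big)=O(L^{-k})=o(1).
\]
Under double hashing, the selected keys are uniform over $\Theta(hn^2)$
progressions. As $hm=o(hn^2)$, with high probability the second phase records
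$\Theta(hm)$ distinct progressions. The algorithm accepts if the third phase
repeats one of them. This fails with probability
$\exp(-\Omega(hm^2/n^2))=e^{-\Omega(L)}=o(1)$.
\end{proof}

\subsection{Remarks on the Result}

In practice $n$ is often a power of two and $\delta$ is a random odd number. Each
coordinate is then uniform, but pairs are not. The following observation shows that
no polynomial load is safe in that case.

\begin{proposition}\label{prop:two}
Let $n$ be a power of two. There is a $(d,1,3)$-algorithm that distinguishes double
hashing with odd $\delta$ from $U$, with probability $1-o(1)$, using $O(n\log n)$
keys.
\end{proposition}

\begin{proof}
Cells are blank or hold a sign. The first key writes $+$ in its first cell. Whenever
a later key has a signed first cell and a blank second cell, the second cell
receives the opposite sign. With odd $\delta$, the signs record parity, so the first
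two cells of a key never hold the same sign. Under $U$, when $i$ cells are signed,
a key signs another with probability $i(n-i)/(n(n-1))$. With high probability all
cells are signed after $O(n\log n)$ keys. From then on, each key sees two equal
signs in its first two cells with probability at least $1/3$.
\end{proof}

Some bound on the cell size is also needed. If cells can hold distinct names, an
algorithm can name half the cells using $O(n)$ keys and then watch for a repeated
triple of names. With high probability, double hashing produces one as soon as
$m/n\to\infty$, while $U$ produces none as long as $m=o(n^{3/2})$.

\section{Conclusion}

For adaptive algorithms that use small cells, ignore addresses and see each key
once, pairwise uniformity is a property of the kind requested in \cite{M17}. It
transfers the distribution of the whole execution, at loads well beyond the reach
of local arguments. When $k=\min\{w+1,d\}$ is at least $12$, the transfer lasts
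until about $n^{1+1/k}$ keys. At that point a sparse Bloom filter detects the
progressions, and no algorithm in the class does so substantially earlier.

The main question left open is the exact exponent for $k<12$. It would also be
useful to find the trade-off between the number of keys and the cell size when $q$
is a fixed power of $n$, and to learn what survives at polynomial load when old keys
may be revisited.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:hell}]
Let $\mathcal P$ be the law of the sequence of tuples under $\mu$. Define a second
law $\mathcal Q$ as follows. At step $t$, draw a pattern from $u_t$, and then draw a
tuple from $\mu$ conditioned on having that pattern. If the pattern has
$p_t$-probability zero, use $U$ in place of $\mu$. Since $u_t$ is determined by the
transcript so far, the transcript under $\mathcal Q$ has the fully random
distribution.

The affinity of two distributions is the sum, over outcomes, of the square root of
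the product of their probabilities. Given the past, the affinity between step $t$
of $\mathcal P$ and step $t$ of $\mathcal Q$ is $1-H_t/2$, where
$H_t=\sum_\omega(\sqrt{p_t(\omega)}-\sqrt{u_t(\omega)})^2$.

Let $\mathcal Q'$ follow $\mathcal Q$ at step $t$ if $\sum_{s\le t}H_s\le\alpha$,
and follow $\mathcal P$ otherwise. Backward induction, using
$(1-x)(1-y)\ge1-x-y$, shows that $\mathcal P$ and $\mathcal Q'$ have affinity at
least $1-\alpha/2$. Their total variation distance is thus at most $\sqrt\alpha$.
Hence $\sum_tH_t>\alpha$ has probability at most $\eta+\sqrt\alpha$ under
$\mathcal Q'$. This probability bounds the distance between $\mathcal Q'$ and
$\mathcal Q$, and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Split the steps into at most $T$ windows of at most $n$ consecutive steps. In a
window starting at $s_0$, put
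\[
c_s=(1-d^2/n)^{s-s_0},\qquad \tilde\xi_s=\xi_s/c_s,\qquad \tilde\gamma_s=c_s\gamma_s .
\]
The numbers $c_s$ are deterministic and bounded below by a positive constant, and
$\tilde\gamma_s$ is nonincreasing.

Freedman's inequality \cite{Freedman} says that a martingale with differences
bounded by $\beta$ reaches absolute value $z$, while its total conditional variance
is at most $V$, with probability at most $2\exp(-z^2/(2V+2\beta z/3))$. Take a union
bound over the windows and the $O(\log n)$ relevant values $V=2^i\beta^2$. With the
stated probability, every initial segment $I$ of every window satisfies
\[
\Big|\sum_{s\in I}\tilde\xi_s\Big|\lesssim\Big(\sum_{s\in I}v_s\Big)^{1/2}+\beta .
\]
This event does not involve the weights. Given any admissible weights and any $t$,
the set $I_z$ of steps $s<t$ of the window with $\tilde\gamma_s>z$ is an initial
segment. Moreover $\sum_{s\in I_z}v_s\le z^{-1}\sum_s\gamma_sv_s$, where the last sum
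is over the steps $s<t$ of the window. Hence, within the window,
\[
\Big|\sum_s\gamma_s\xi_s\Big|=\Big|\int_0^1\sum_{s\in I_z}\tilde\xi_s\,dz\Big|
\lesssim\Big(\sum_s\gamma_sv_s\Big)^{1/2}\int_0^1\frac{dz}{\sqrt z}+\beta .
\]
Summing over the windows and applying Cauchy--Schwarz gives the first bound. The
second follows from $v_s\le\beta^2$.

For matrices we use the matrix Azuma inequality \cite{Tropp}: a sum of at most $n$
martingale differences of size $n\times n$ and norm at most $\beta$ has norm at least
$z$ with probability at most $2n\exp(-z^2/(8n\beta^2))$. So, with the stated
probability, the sum of the $\tilde\xi_s$ over every initial segment has norm
$\lesssim\beta\sqrt n$. The same integral formula bounds each window by
$\lesssim\beta\sqrt n$, and there are at most $T$ windows.
\end{proof}

\end{document}
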